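# Distributional Matrix Completion under Self-Masking via a Latent Location Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributional matrix completion when an entry is recorded with a probability that is an unknown function of its own samples. Each column has its own such function. No instrument is observed, and the distributions within a column need not share a shape. Under a latent factor model with positive recording probabilities and densities with connected supports, we show that one further condition identifies every entry: within each column, location has a density conditionally on shape. We then consider an $N\times M$ matrix with one sample in $\mathbb R^D$ per entry, row factors of dimension $d\ge\max(2,D)$, and Lipschitz recording probabilities of order $p$. Under smoothness, tail and Poincaré conditions, and a quantitative form of the location condition, we construct an estimator whose squared Wasserstein error is $(Np)^{-2/(d+2)}+(Mp)^{-1}$ up to logarithms. This rate is minimax optimal even when entries are missing completely at random. The estimator uses exhaustive search.

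## 1. Introduction

In distributional matrix completion, each entry of a matrix is a probability distribution, and samples are available from only some entries. Feitelberg, Choi, Agarwal and Dwivedi [1] introduced the problem and analyzed it for entries that are missing completely at random (MCAR). They left open the case in which missingness depends on the data. We study *self-masking*, in which the samples of an entry determine its chance of being recorded.

For example, suppose clinics submit outcomes for a range of procedures to a registry, and poor outcomes are submitted less often. The registry sees a reweighted version of each clinic's distribution. Averaging over similar clinics does not help, because they are all reweighted in the same way. The usual remedies require either an observed instrument or a model for the shape of the distributions. A shape model is unattractive here, since the shapes are what we want to learn.

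We show that neither is needed if the rows differ by an unobserved, continuously distributed location effect, in addition to whatever other differences they have. The reason is that shifting and reweighting do not commute. Suppose two models explain the same data. Their densities are then related by $\tilde f=uf$ for one function $u$. Suppose also that each model's family of densities is closed under small shifts. Multiply by $u$, shift by $a$, divide by $u$, and shift back. This sends a density $f$ to $\rho f$, where $\rho=u/u(\cdot+a)$, and repeating it gives $\rho^2f$. All three functions integrate to one, so

$$\int(\rho-1)^2f=1-2+1=0. \tag{1}$$

Hence $u$ is constant and the two models agree.

Our first result turns (1) into an identification theorem. Our second shows that, under the regularity conditions of Sec. 2.2 and for latent dimension at least two, self-masking changes the minimax rate by at most logarithmic factors. Identity (1) is quadratic in the error, so using it directly would lose a square root. We avoid this loss with a test on quadruples of rows, applied to a short list of candidate masks.

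### 1.1. Related work

**Distributional matrix completion.** The Wasserstein nearest neighbors method of [1] is analyzed under MCAR. The kernel method of [2] allows missingness to depend on row factors, and the low-rank method of [3] allows unequal observation probabilities. In all three, a recorded sample is an unbiased draw from its entry.

**Matrix completion with informative missingness.** The same is true in [4, 5, 6]. In particular, the unknown mask of [6] is a function of the noiseless entry. See [7] for recent work that treats the missingness pattern as informative. Dependence on the noisy value is treated in [8] for a Gaussian factor model. The closest work is [9], which allows a separable mask and recovers the low-rank parameter of an exponential family up to shift and scale. Its masks may include an entry-specific factor, which ours may not (see Prop. 1(c)). We use neither low rank nor an exponential family, and we recover the whole distributions with no remaining ambiguity.

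**Nonignorable nonresponse.** With an observed instrument $x$, the mask solves $\mathrm E[A/\pi(Y)\mid x]=1$, and a completeness condition makes the solution unique [10]. See [11] for functionals and [12] for identification in normal and related families. We use the equation of [10], but our $x$ is unobserved and the equation may have many solutions. To our knowledge, selecting the right one through (1) is new.

**Tools.** The commutator behind (1) is the one in the Weyl relations. Recovering the conditional laws of an exchangeable array follows [13, 14]. Our selection by pairwise tests follows Le Cam and Birgé [15, 16].

### 1.2. Organization and notation

Sec. 2 gives the model, Sec. 3 the estimator, and Sec. 4 the results. Sec. 5 discusses limitations. The proofs are in the appendix.

**Notation.** We write $\tau_ag=g(\cdot-a)$ and $u^a=u(\cdot+a)$, and $\operatorname{avg}$ denotes an average over indices. The 2-Wasserstein distance is $W_2$. For nonnegative integrable $g,g'$, put

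$$H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2,\qquad \|v\|_g^2=\int v^2g.$$

A density $g$ has *Poincaré constant at most $B$* if $\operatorname{Var}_g(v)\le B\int|\nabla v|^2g$ for all smooth $v$. Let $T=4\log(2NM)$. Constants $c,C$ depend only on the parameters $B,d,D$ below. We write $\alpha\lesssim\beta$, or $\alpha=\tilde{\mathcal O}(\beta)$, for $|\alpha|\le CT^C\beta$.

## 2. Setup and data-generating process

### 2.1. Problem setup

Row $i$ has a latent factor $x_i$ and column $j$ has a latent factor $z_j$. Entry $(i,j)$ is a distribution $\mu_{ij}$ on $\mathbb R^D$ with density $f_{ij}=f(x_i,z_j,\cdot)$. It generates a batch $Y_{ij}$ of $n\ge1$ samples. We observe an indicator $A_{ij}$, and we observe $Y_{ij}$ only if $A_{ij}=1$. The goal is to estimate every $\mu_{ij}$.

**Assumption 1 (Latent factors and self-masking).**

1. *The $x_i$ are i.i.d., the $z_j$ are i.i.d., and the two sequences are independent. They take values in standard Borel spaces.*
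2. *The function $f$ is measurable. Each $f(x,z,\cdot)$ is positive on a connected open set and vanishes outside it.*
3. *Given the factors, the pairs $(Y_{ij},A_{ij})$ are independent, $Y_{ij}\sim\mu_{ij}^{\otimes n}$, and $\mathrm P(A_{ij}=1\mid Y_{ij})=\pi_j(Y_{ij})$. Here $\pi_j=\pi(z_j,\cdot)$ for an unknown measurable $\pi$ with values in $(0,1]$.*

**Assumption 2 (Free location).** *For almost every $z$, the random density $f(x_1,z,\cdot)$ has the same law as $\tau_\theta g$, where $g$ is a random density and $\theta\in\mathbb R^D$ has a Lebesgue density conditionally on $g$.*

The shape $g$ may have any law, and $\theta$ may depend on it. Neither is observed.

### 2.2. Regularity conditions

For error rates we take $n=1$ and condition on the column factors. We write $f_j(x,y)=f(x,z_j,y)$, and $\bar f_j=\mathrm Ef_j(x_1,\cdot)$ for the pooled density of column $j$.

**Assumption 3 (Regularity).** *There are known $B\ge2$, $d\ge D$ and $p\in(0,1]$ such that the following hold for every column.*

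*(i) $x_1\in\mathbb R^d$ and $\mathrm Ee^{|x_1|}\le B$.*

*(ii) $f_j$ is positive and $C^1$, with*
$$|\nabla_{x,y}\log f_j|\le B(1+|x|+|y|)^B,\qquad \int e^{|y|/B}f_j(x,y)\,dy\le Be^{|x|}.$$

*(iii) $\bar f_j$ has Poincaré constant at most $B$.*

*(iv) $w_j^*=p/\pi_j$ belongs to the set $\mathcal W$ of $B$-Lipschitz functions $\mathbb R^D\to[1,B]$.*

*(v) For every $a\ne0$ and every measurable set $E$ of densities,*
$$\mathrm P\big(\tau_af_j(x_1,\cdot)\in E\big)\le2\,\mathrm P\big(f_j(x_1,\cdot)\in E\big)+B\exp(-|a|^{-1/B}).$$

Condition (ii) plays the role of the Lipschitz latent factor model in [1], and it likewise requires no smoothness across columns. Condition (v) is the quantitative counterpart of Assum. 2. An independent Gaussian row effect implies it, whatever the shapes are (Sec. 4.3).

Put $q_{ij}=f_{ij}/w_j^*$. The recorded sample of entry $(i,j)$ has sub-probability density $pq_{ij}$.

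## 3. Estimation method

We first estimate the $q_{ij}$. We then estimate each $w_j^*$ and multiply.

### 3.1. Unmasking one column

We drop the index $j$. The inputs are entries $(A_i,Y_i)$, $i\in[N]$, and pilot estimates $\hat q_i\ge0$ with $\int\hat q_i\le1$. Write $\hat q_{\rm av}=\operatorname{avg}_i\hat q_i$ and $\|v\|=\|v\|_{\hat q_{\rm av}}$. Let $\Lambda=T^{C_0}$ for a sufficiently large constant $C_0$. With $b=T^{-B}/D$ and coordinate vectors $e_r$, we use the shifts

$$\mathcal A=\{\pm2^{-k}b\,e_r:\ 1\le k\le T,\ 1\le r\le D\}.$$

**(1) Match shifted rows to their neighbors.** For $w\in\mathcal W$ and $a\in\mathcal A$, let $S_a^w$ minimize

$$\operatorname{avg}_iH^2\big(w\hat q_{S(i)},\,\tau_a(w\hat q_i)\big)$$

over maps $S:[N]\to[N]$ that take each value at most three times. Let $\mathcal E(w)$ be the largest of these minima over $a\in\mathcal A$.

**(2) Form a shortlist.** For each $\delta=2^{-k}B$, $0\le k\le T$, greedily choose members of $\{w:\mathcal E(w)\le\delta^2\}$ that are more than $\Lambda\delta$ apart in $\|\cdot\|$. Stop when none can be added or when $\lceil e^\Lambda\rceil$ have been chosen. Let $\mathcal N$ be the union of these lists.

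**(3) Compare candidates on quadruples of rows.** For $w,w'\in\mathcal N$ and $a\in\mathcal A$, put

$$l(i)=S_a^{w'}(i),\qquad k(i)=S_{-a}^w(l(i)),\qquad m(i)=S_a^w(i).$$

For $r\in\mathbb R^N$, and with $u=w'/w$, define

$$\Box r=\operatorname{avg}_i\big(r_{k(i)}-r_i-r_{l(i)}+r_{m(i)}\big),\qquad \mathcal Q=\int\frac{(u-u^a)^2}{u^a}\,w\hat q_{\rm av}.$$

Both depend on $(w,w',a)$. Let $R_i(w')=A_iw'(Y_i)/p-1$. Return the $\hat w\in\mathcal N$ that minimizes

$$J(w')=\mathcal E(w')+\big(\operatorname{avg}_iR_i(w')\big)^2+\max_{w\in\mathcal N,\,a\in\mathcal A}\Big[\Box R(w')-\tfrac12\mathcal Q-\Lambda\mathcal E(w)\Big]_+ .$$

The choices can be made measurably, since $\mathcal W$ is compact under locally uniform convergence and $\mathcal E$ and $\|\cdot\|$ are continuous.

Step 3 is the sample version of (1). The statistic $\Box R(w')$ is near $0$ when $w'$ is correct, and near $\mathcal Q$ when $w$ is correct.

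### 3.2. Completing the matrix

Assign each entry to one of two folds by an independent fair coin. Treating the second fold as missing, compute pilots $\hat q_{ij}$ for all entries by selection from the finite family constructed in App. C. In column $j$, run Sec. 3.1 on the rows of the second fold, keeping the same $T$.

Let $\Omega=[-2BT,2BT]^D$. The estimate $\hat\mu_{ij}$ has density $\hat f_{ij}\propto\hat w_j\hat q_{ij}1_\Omega$. If this is undefined, use the uniform density on $\Omega$.

## 4. Main results

### 4.1. Identification

Our first result, proven in App. A, needs no smoothness or moment conditions. It holds for every $n$ and $D$.

**Theorem 1 (Identification).** *Suppose two models satisfy Assums. 1 and 2 and give the infinite observed array the same law. Then, under every coupling in which their observed arrays coincide, $\mu_{ij}=\tilde\mu_{ij}$ for all $i,j$ almost surely.*

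### 4.2. Error decay rate

The next result, proven in App. B, applies to any pilot estimator.

**Theorem 2 (Error of unmasking).** *Let $n=1$ and $Np\ge1$, and let a column satisfy Assums. 1 and 3. Suppose the pilots are independent of the column's entries given $x_1,\dots,x_N$. Then*

$$\mathrm E\|\hat w-w^*\|_{\bar f}^2\ \lesssim\ \mathrm E\operatorname{avg}_iH^2(\hat q_i,q_i)+N^{-2/(d+2)}+(Np)^{-1/2}.$$

Together with an optimal pilot, it gives our main result, proven in Apps. C and D.

**Theorem 3 (Minimax rate).** *Let $n=1$, $d\ge\max(2,D)$ and $p\min(N,M)\ge1$. Put*

$$\mathcal R=(Np)^{-2/(d+2)}+(Mp)^{-1}.$$

*(a) Under Assums. 1 and 3, $\mathrm E\operatorname{avg}_{ij}H^2(\hat f_{ij},f_{ij})\lesssim\mathcal R$. If, in addition, every $f_j(x,\cdot)$ has Poincaré constant at most $B$, then*

$$\mathrm E\operatorname{avg}_{ij}W_2^2(\hat\mu_{ij},\mu_{ij})\lesssim\mathcal R.$$

*(b) Let $B$ exceed a constant depending on $d$ and $D$. For either loss, every estimator has risk at least $c\mathcal R$ on some model that satisfies all the conditions in (a) and has $\pi_j\equiv p$.*

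**Remark 1 (Scalar matrix completion).** The distance $W_2$ bounds the distance between means. Thm. 3(a) therefore also recovers the mean matrix in noisy matrix completion, with unknown noise laws that vary across entries and unknown masks that act on the noisy values.

The following limits on these results are proven in App. D.

**Proposition 1 (What cannot be removed).** *Let $n=D=1$ and let $B$ be a large enough constant.*

*(a) There are two models satisfying Assums. 1 and 3(i)–(iv) that generate identically distributed data, although corresponding entries are at distance at least $c$ in both $H$ and $W_2$.*

*(b) Let $d=3$. In the setting of Thm. 2, every estimator of $w^*$ has worst-case risk at least $c(Np)^{-1/2}$, even given the row factors and pilots of error $\mathcal O(1/(Np))$.*

*(c) Thm. 1 fails if the mask may be multiplied by an unknown function of the row factor.*

### 4.3. Consequences for models with a row effect

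**Example 1 (Additive row effect).** Let $x_i=(\alpha_i,s_i)$. Suppose each sample of entry $(i,j)$ has the form $\Gamma_j\alpha_i+\xi$, where $\xi\sim g_j(s_i,\cdot)$ and $\Gamma_j$ is an invertible $D\times D$ matrix. Assum. 2 holds for any shapes $g_j$, provided $\alpha_i$ has a density given $s_i$. It also holds in the bilinear model of [1], and in its model with row locations and column scales, when the factors are uniform.

**Example 2 (Shapes that vary by row).** In Ex. 1, let $\alpha_i\sim N(0,I)$ be independent of a bounded $s_i$, and let $\Gamma_j^{\pm1}$ be uniformly bounded. Shifting by $a$ replaces $\alpha_i$ with $\alpha_i+\Gamma_j^{-1}a$. The resulting likelihood ratio exceeds $2$ with probability at most $Ce^{-c/|a|^2}$. Thus Assum. 3(v) holds for any $g_j$.

Now let $g_j(s,\cdot)$ be a Gaussian mixture with any number of components. Suppose its means, covariances and inverse covariances are uniformly bounded. Suppose also that they and the log-weights have uniformly bounded continuous derivatives in $s$. Then (i) and (ii) hold for large $B$.

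The components have bounded Poincaré constants, and each dominates $c\nu$ for one fixed probability measure $\nu$. Each therefore satisfies $\mathrm E(v-\int v\,d\nu)^2\le C\,\mathrm E|\nabla v|^2$, and this inequality passes to mixtures. Applying this argument to $g_j(s,\cdot)$ and to $\bar f_j$ verifies both Poincaré conditions. So, for masks satisfying (iv), Thm. 3 allows variance, skewness and the number of modes to change from row to row.

## 5. Discussion

A latent location effect identifies self-masked distributions without a model for their shapes. Under Assum. 3, it also restores the MCAR rate when $d\ge2$.

The results have several limitations. The estimator is not computationally efficient. The rates concern one sample per entry and Lipschitz masks of order $p$, whereas Thm. 1 allows any positive mask on a batch of any size. For $d=1$, our proof gives $(Np)^{-1/2}+(Mp)^{-1}$, which we do not claim is optimal. Finally, the data cannot confirm Assum. 2: one of the two indistinguishable models in Prop. 1(a) satisfies it and the other does not.

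## Appendix A. Proof of Thm. 1: Identification

Write $U_f=\{f>0\}$. We use the following lemma, proven in Sec. A.1.

**Lemma 1 (One column).** *Let $f,\tilde f$ be random densities with connected open supports, each having the representation in Assum. 2. Let $\pi,\tilde\pi$ be fixed positive masks. If $\pi f^{\otimes n}$ and $\tilde\pi\tilde f^{\otimes n}$ have the same law, then almost surely $\pi=\tilde\pi$ a.e. on $U_f^n$.*

Let $Q_{ij}=\pi_jf_{ij}^{\otimes n}$. We first show that the observed array determines $Q_{ij}$.

Fix a bounded measurable $\phi$. Write the $K\times K$ matrix $(A_{ij}\phi(Y_{ij}))$ as $G+E$, where $G_{ij}=\int\phi\,Q_{ij}$. Given the factors, $E$ has independent, bounded, centered entries. Hence $\|E\|_{\rm op}\le\lambda:=K^{3/4}$ with probability tending to one.

Let $\hat G$ be obtained by soft thresholding the singular values of $G+E$ at $\lambda$. Let $G_r$ have rank at most $r$. When $\|E\|_{\rm op}\le\lambda$, thresholding $G_r+E$ gives a matrix of rank at most $r$ within $2\lambda$ of $G_r$ in operator norm. Thresholding is nonexpansive in Frobenius norm, so

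$$\|\hat G-G\|_F\le2\|G-G_r\|_F+2\lambda\sqrt{2r}.$$

The entry $G_{ij}$ is a bounded function of $(x_i,z_j)$. Take $G_r$ from the first $r$ terms of its $L^2$ singular value expansion. Letting $K\to\infty$ and then $r\to\infty$ shows that $K^{-1}\|\hat G-G\|_F\to0$ in probability. By exchangeability, $\hat G_{ij}\to G_{ij}$ in probability for each fixed $(i,j)$.

The two coupled models share $\hat G$. A countable determining family of functions $\phi$ therefore gives $Q_{ij}=\tilde Q_{ij}$ a.s.

Fix $j$. The empirical law of $(Q_{ij})_{i\ge1}$ converges a.s. to its conditional law given $z_j$, and the same holds in the second model. These two conditional laws thus agree a.s., and Lem. 1 applies to them.

Call a rational box in $(\mathbb R^D)^n$ *charged* if $f(x,z_j,\cdot)^{\otimes n}$ is positive a.e. on it for a set of $x$ of positive probability. Lem. 1 gives $\pi_j=\tilde\pi_j$ a.e. on every charged box. There are countably many rational boxes, so the open set $U_{f_{ij}}^n$ is a.s. a union of charged ones. Hence

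$$f_{ij}^{\otimes n}=Q_{ij}/\pi_j=\tilde Q_{ij}/\tilde\pi_j=\tilde f_{ij}^{\otimes n}.\qquad\square$$

### A.1. Proof of Lem. 1: One column

Couple the densities so that $\pi f^{\otimes n}=\tilde\pi\tilde f^{\otimes n}$ on an event of probability one. On this event, $\tilde f=0$ a.e. outside $U_f$, and $\pi/\tilde\pi=(\tilde f/f)^{\otimes n}$ a.e. on $U_f^n$.

Positive functions with equal tensor powers are equal a.e. So the ratios $\tilde f/f$ from any two outcomes agree a.e. where their supports overlap. Countably many of the open sets $U_f$ have the same union as all of them. Consequently there is one nonrandom measurable $u:\mathbb R^D\to(0,\infty)$ with $\tilde f=uf$ a.s.

Let $P,\tilde P$ be the laws of $f,\tilde f$, and put

$$t(a)=\mathrm{TV}(\tau_{-a}P,P)+\mathrm{TV}(\tau_a\tilde P,\tilde P).$$

Translation is continuous in $L^1$. Applying this to the conditional density of $\theta$ and using dominated convergence gives $t(a)\to0$ as $a\to0$.

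On nonnegative functions, the map $\mathcal Cg=\tau_{-a}\big(u^{-1}\tau_a(ug)\big)$ is multiplication by $\rho=u/u^a$. Multiplication by $u$ sends $P$ to $\tilde P$. Hence $\mathrm{TV}(\mathcal CP,P)\le t(a)$ and $\mathrm{TV}(\mathcal C^2P,P)\le2t(a)$. With probability at least $1-3t(a)$, all of $f$, $\rho f$ and $\rho^2f$ therefore integrate to one. By (1), $u^a=u$ a.e. on $U_f$. When this conclusion holds, call $a$ *good* for $f$.

By Fubini's theorem and Fatou's lemma, almost every $f$ has the following property. For infinitely many $m$, the good shifts fill at least nine tenths of the ball of radius $1/m$. For such $m$, every sufficiently small vector $a''$ is a difference of two good shifts in that ball. It follows that $u(y+a'')=u(y)$ for a.e. $y$ whose closed $1/m$-ball lies in $U_f$.

Thus $u$ is a.e. constant near each point of $U_f$. By connectedness it is a.e. constant on $U_f$. The constant is one because $\int uf=1$. $\square$

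## Appendix B. Proof of Thm. 2: Error of unmasking

The proof uses only $T\ge4\log(2N)$, so it also applies to a subset of the rows. Write $f_i=f(x_i,\cdot)$, $f_{\rm av}=\operatorname{avg}f_i$ and $q_{\rm av}=\operatorname{avg}q_i$.

Assum. 3(i) gives $\mathrm P(|x_1|>T)\le Be^{-T}$. For $|x|\le T$, condition (ii) bounds the mass of $\{|y|>t\}$ by $Be^{T-t/B}$. Hence, for $|x|,|x'|\le T$,

$$\int_{\Omega^c}f(x,\cdot)\le Be^{-T},\qquad \int\big(|y|^2+|\nabla_{x,y}\log f|^2\big)f\,dy\lesssim1,\qquad H\big(f(x,\cdot),f(x',\cdot)\big)\lesssim|x-x'|. \tag{2}$$

For $|a|\le T^{-B}$, the remainder in condition (v) is at most $Be^{-T}$.

For bounded $v$, the triangle and Cauchy–Schwarz inequalities give

$$\big|\|v\|_g-\|v\|_{g'}\big|\le\|v\|_\infty H(g,g'),\qquad \Big|\int v(g-g')\Big|\le H(g,g')\big(2\|v\|_g+\|v\|_\infty H(g,g')\big). \tag{3}$$

Let $\mathcal E_0$ be defined like $\mathcal E(w)$, with $f_i$ in place of $w\hat q_i$. Put

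$$\epsilon_0^2=\operatorname{avg}_iH^2(\hat q_i,q_i)+H^2(f_{\rm av},\bar f)+\mathcal E_0+N^{-1}.$$

By (3) and joint convexity of $H^2$, the norms of a function bounded by $C$ under $\hat q_{\rm av}$, $q_{\rm av}$ and $\bar f$ agree up to constant factors and an additive $C\epsilon_0$. We use this without further comment.

We need four lemmas, proven in Secs. B.1–B.4. Their constants do not depend on $\Lambda$.

**Lemma 2 (Shifted rows have neighbors).** $\mathrm E\big[\mathcal E_0+H^2(f_{\rm av},\bar f)\big]\lesssim N^{-2/(d+2)}$.

**Lemma 3 (Shifts control the variance).** *If $u=w'/w$ with $w,w'\in\mathcal W$, then*
$$\operatorname{Var}_{\bar f}(u)\lesssim\max_{a\in\mathcal A}\|u-u^a\|_{\bar f}^2+N^{-2}.$$

**Lemma 4 (Few weights have small matching cost).** *Suppose $\max_i|x_i|\le T$ and $\delta\ge\epsilon_0$. Then $\{w:\mathcal E(w)\le\delta^2\}$ is a union of fewer than $\exp(T^C)$ sets of $\|\cdot\|$-diameter at most $T^C\delta$.*

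**Lemma 5 (Four-row identity).** *Fix $(w,w',a)$, and put $u=w'/w$ and $\delta^2=\mathcal E(w)+\mathcal E(w')$. For $|v|\le B$, let $\hat r_i(v)=\int v\hat q_i$ and $\varphi=v/w$. Then*

$$\Big|\Box\hat r(v)-\int(\varphi-\varphi^a)\frac{u-u^a}{u^a}\,w\hat q_{\rm av}\Big|\le C\delta(\|v\|+\delta).$$

*The integral is at most $C(\|v\|+\delta)\sqrt{\mathcal Q}$ in absolute value. It equals $\mathcal Q$ when $v=w'-w$.*

**Sampling noise.** Condition on the row factors and the pilots. This fixes $\mathcal N$ and all the matchings. The variables $R_i(w')$ are independent, with

$$\mathrm ER_i(w')=\int(w'-w^*)q_i,\qquad \operatorname{Var}R_i(w')\le B^2/p,\qquad |R_i(w')|\le B/p.$$

The functional $\Box$ gives each row a weight of size at most $16/N$. Let $\zeta$ be the largest deviation from its conditional mean of any statistic $\Box R(w')$ or $\operatorname{avg}R_i(w')$ used in Step 3. The logarithm of the number of these statistics is $\tilde{\mathcal O}(1)$. Bernstein's inequality gives $\mathrm E\zeta\lesssim(Np)^{-1/2}$.

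Put $\epsilon^2=\epsilon_0^2+\zeta$. By (3), with $v=w'-w^*$,

$$|\Box R(w')-\Box\hat r(v)|+|\operatorname{avg}R_i(w')-\operatorname{avg}\hat r_i(v)|\le C\epsilon(\|v\|+\epsilon). \tag{4}$$

The loss is bounded, and $\mathrm P(\max_i|x_i|>T)\le B/N$. By Lem. 2, it suffices to prove $\|\hat w-w^*\|\lesssim\epsilon$ when $\max_i|x_i|\le T$ and $\epsilon$ is below a small constant. In that case $\int\hat q_{\rm av}\ge1/(2B)$.

**The shortlist contains a good candidate.** The triangle inequality gives $\mathcal E(w^*)\le C\epsilon^2$. Also $\mathcal E\le2B\le B^2$ on $\mathcal W$. So one of the scales in Step 2 satisfies $\epsilon\le\delta\le C\epsilon$ and $\mathcal E(w^*)\le\delta^2$.

For large $C_0$, Lem. 4 shows that the greedy choice at this scale stops because no point can be added. Hence some $w^\circ\in\mathcal N$ satisfies

$$\mathcal E(w^\circ)\le C\epsilon^2,\qquad\|w^\circ-w^*\|\le C\Lambda\epsilon.$$

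**The good candidate has a small score.** Take $w'=w^\circ$, any $w\in\mathcal N$ and any $a\in\mathcal A$. Apply (4) and Lem. 5 with $v=w^\circ-w^*$. Young's inequality gives

$$\Box R(w^\circ)\le\tfrac12\mathcal Q+C\mathcal E(w)+C\Lambda^2\epsilon^2.$$

Moreover, $|\operatorname{avg}R_i(w^\circ)|\le C\Lambda\epsilon$ by (4). Since $\Lambda\ge C$, we obtain $J(\hat w)\le J(w^\circ)\lesssim\epsilon^2$.

**A small score forces a small error.** Now take $w=w^\circ$ and $w'=\hat w$. Put $u=\hat w/w^\circ$ and $\Delta=\|\hat w-w^\circ\|$. The bound on $J(\hat w)$ gives $\mathcal E(\hat w)\lesssim\epsilon^2$ and, for every $a\in\mathcal A$,

$$\Box R(\hat w)\le\tfrac12\mathcal Q+\tilde{\mathcal O}(\epsilon^2).$$

Split $\hat w-w^*=(\hat w-w^\circ)+(w^\circ-w^*)$ and apply Lem. 5 to each part. With (4), this yields

$$\Box R(\hat w)=\mathcal Q+\tilde{\mathcal O}\big(\epsilon\sqrt{\mathcal Q}+\epsilon\Delta+\epsilon^2\big).$$

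Therefore $\mathcal Q\lesssim\epsilon(\Delta+\epsilon)$ for every $a\in\mathcal A$. By Lem. 3, the constant $u_0=\int u\bar f$ satisfies $\|u-u_0\|^2\lesssim\epsilon(\Delta+\epsilon)$.

The second term of $J(\hat w)$ and (4) give $|\int(u-1)w^\circ\hat q_{\rm av}|\lesssim\epsilon$. Hence $|u_0-1|\lesssim\|u-u_0\|+\epsilon$. It follows that $\Delta^2\lesssim\epsilon(\Delta+\epsilon)$. Thus $\Delta\lesssim\epsilon$, and $\|\hat w-w^*\|\lesssim\epsilon$. $\square$

### B.1. Proof of Lem. 2: Shifted rows have neighbors

Let $h=N^{-1/(d+2)}$. By (2), the set $\{f(x,\cdot):|x|\le T\}$ is covered by $G\lesssim h^{-d}$ disjoint measurable cells of densities, each of $H$-diameter at most $h$.

Fix $a\in\mathcal A$. By condition (v), each of $f_i$ and $\tau_af_i$ lies outside these cells with probability at most $3Be^{-T}$.

For one cell, let $\nu$ and $\nu'$ count the $f_i$ and the $\tau_af_i$ in it. Both are binomial, and $\mathrm E\nu'\le2\mathrm E\nu+C$. Put $\lambda=1+\mathrm E\nu$ and $X=|\nu'-\mathrm E\nu'|+3|\nu-\mathrm E\nu|$. Then

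$$\mathrm E(\nu'-3\nu)_+\le C+\mathrm E(X-\lambda)_+\le C+\frac{\mathrm EX^2}{4\lambda}\le C.$$

Match as many shifted rows as possible within their cells, using each row at most three times. Assign the others to any remaining places. The expected cost is at most $h^2+CG/N+Ce^{-T}\lesssim h^2$. Summing over $a\in\mathcal A$ bounds $\mathrm E\mathcal E_0$.

For $H^2(f_{\rm av},\bar f)$, treat the complement of the cells as one more cell, and replace each density by a representative of its cell. By joint convexity, this costs $\mathcal O(h^2+e^{-T})$ in expectation. The squared Hellinger distance between the resulting mixtures is at most that between their weights. The latter is bounded by the chi-squared divergence, whose mean is at most $G/N$. $\square$

### B.2. Proof of Lem. 3: Shifts control the variance

For $0\le g\le1$, apply condition (v) to the level sets of $f\mapsto\int gf$. This gives

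$$\int g^{a'}\bar f\le2\int g\bar f+Be^{-T}\qquad\text{for }a'\in[0,b]^D.$$

By binary expansion, each $a\in[0,b]^D$ is within $1/N$ of a sum of at most $DT$ members of $\mathcal A$, with all partial sums in $[0,b]^D$. Telescope along this sum, apply the last inequality to each increment, and use that $u$ is bounded and Lipschitz. We obtain

$$\sup_{a\in[0,b]^D}\|u^a-u\|_{\bar f}\lesssim\max_{a\in\mathcal A}\|u^a-u\|_{\bar f}+N^{-1}=:\beta.$$

Let $\kappa$ be a smooth density supported in $[0,b]^D$ with $\int|\nabla\kappa|\le C/b$, and put $\tilde u=\int u^a\kappa(a)\,da$. Then

$$\tilde u-u=\int(u^a-u)\kappa(a)\,da,\qquad\nabla\tilde u=-\int(u^a-u)\nabla\kappa(a)\,da.$$

Both have $L^2(\bar f)$ norm $\tilde{\mathcal O}(\beta)$. Applying condition (iii) to $\tilde u$ completes the proof. $\square$

### B.3. Proof of Lem. 4: Few weights have small matching cost

By conditions (ii) and (iv), we can partition $\Omega$ into $\tilde{\mathcal O}(1)$ cubes on which every $q_i$ varies by a factor of at most $e$. On such a cube $I$,

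$$q_{\rm av}\le e^2\,\frac{\int_Iq_{\rm av}}{\int_Iq_i}\,q_i.$$

Let $\mathcal E(w)\le\delta^2$ and $a\in\mathcal A$. Put $\eta_i=H\big(wq_{S_a^w(i)},\tau_a(wq_i)\big)$. Then $\operatorname{avg}\eta_i^2\le C\delta^2$.

For each cube $I$, choose $i$ minimizing $\eta_i^2/\int_Iq_i$, and let $i'=S_a^w(i)$. The minimum is at most $C\delta^2/\int_Iq_{\rm av}$. Since $w^a\ge1$, changing variables in $\eta_i^2$ gives

$$\int_I\Big(\sqrt{w/w^a}-\sqrt{q_{i'}^a/q_i}\Big)^2q_{\rm av}\le C\delta^2. \tag{5}$$

Define the *signature* of $w$ as the list of pairs $(i,i')$ over all $(I,a)$, together with $\int w\bar f$ rounded to a multiple of $1/N$. There are fewer than $\exp(T^C)$ signatures.

Suppose $w$ and $w'$ have the same signature, and put $u=w'/w$. Summing (5) over the cubes and using (2) outside $\Omega$ gives $\|u-u^a\|_{q_{\rm av}}\lesssim\delta$ for all $a\in\mathcal A$. Lem. 3 then gives $\operatorname{Var}_{\bar f}(u)\lesssim\delta^2$. Finally, $|\int(u-1)w\bar f|\le1/N$, so the mean of $u$ under $\bar f$ is $1+\tilde{\mathcal O}(\delta)$. Hence $\|w-w'\|\lesssim\delta$. $\square$

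### B.4. Proof of Lem. 5: Four-row identity

Put $F_i=w\hat q_i$ and $G_i=(u/u^a)F_i$. Note that $u^{-1}\tau_a(uF_i)=\tau_aG_i$. The definitions of the matchings give

$$\operatorname{avg}H^2(F_{m(i)},\tau_aF_i)\le\mathcal E(w),\qquad\operatorname{avg}H^2(F_{l(i)},\tau_aG_i)\le B\mathcal E(w').$$

Because $l$ takes each value at most three times, we also have $\operatorname{avg}H^2(F_{k(i)},\tau_{-a}F_{l(i)})\le3\mathcal E(w)$. Hence $\operatorname{avg}H^2(F_{k(i)},G_i)\le C\delta^2$.

Now

$$\Box\hat r(v)=\operatorname{avg}_i\int\varphi\,\big(F_{k(i)}-F_i-F_{l(i)}+F_{m(i)}\big).$$

Replace $F_{k(i)}$, $F_{l(i)}$ and $F_{m(i)}$ by $G_i$, $\tau_aG_i$ and $\tau_aF_i$. Each of $k,l,m$ takes each value at most nine times. So (3) and Cauchy–Schwarz bound the total error by $C\delta(\|v\|+\delta)$. What remains is

$$\operatorname{avg}_i\int(\varphi-\varphi^a)(G_i-F_i),$$

which is the integral in the lemma.

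By (3) again,

$$\|\varphi^a\|^2\le\operatorname{avg}\int\varphi^2\,\tau_aF_i\le2\operatorname{avg}\int\varphi^2F_{m(i)}+C\delta^2\le C(\|v\|^2+\delta^2).$$

Cauchy–Schwarz now gives the bound on the integral. If $v=w'-w$, then $\varphi=u-1$ and the integral is $\mathcal Q$. $\square$

## Appendix C. Proof of Thm. 3(a): Upper bound

We use two published results.

**Theorem A (Finite-model selection [15, 16]).** *Let independent observations have laws $P_s$, and let $\mathcal S$ be a finite family of product laws. There is an estimator $\hat P\in\mathcal S$ such that, with a universal constant $C$,*

$$\mathrm E\sum_sH^2(P_s,\hat P_s)\le C\Big(\min_{P'\in\mathcal S}\sum_sH^2(P_s,P_s')+\log|\mathcal S|+1\Big).$$

**Theorem B ([17, Thm. 1]).** *For probability measures on $\mathbb R^D$,*

$$W_2(\mu,\nu)\le2\sup\Big\{\int v\,d(\nu-\mu):\int|\nabla v|^2d\mu\le1\Big\}.$$

In particular, $W_2^2(\mu,\nu)\le4B\chi^2(\nu\|\mu)$ if $\mu$ has Poincaré constant at most $B$.

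Let $h=(Np)^{-1/(d+2)}$. We may assume that $h$ is below a small constant, since otherwise the claim is trivial. The next lemma is proven in Sec. C.1.

**Lemma 6 (A finite family).** *There is a family $\mathcal S$ of arrays $(q'_{ij})$ of sub-probability densities, depending only on $N,M,p,B,d,D$, such that*

$$\log|\mathcal S|\lesssim N+Mh^{-d},\qquad\mathrm E\min_{q'\in\mathcal S}\operatorname{avg}_{ij}H^2(q'_{ij},q_{ij})\lesssim h^2.$$

**Pilot error.** Given the factors, the entries of the first-fold array are independent. Entry $(i,j)$ has density $pq_{ij}/2$ on $\mathbb R^D$, and its remaining mass, which is at least $1/2$, sits on the symbol "missing". The squared Hellinger distance between two such laws is of order $pH^2(q_{ij},q'_{ij})$. Define the pilots by applying Thm. A to $\mathcal S$. Then

$$\mathrm E\operatorname{avg}_{ij}H^2(\hat q_{ij},q_{ij})\lesssim h^2+\frac{N+Mh^{-d}}{NMp}\lesssim\mathcal R.$$

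**Hellinger error.** Condition on the coins. Except with probability $e^{-N/18}$, column $j$ has at least $N/3$ rows in the second fold. Their factors are i.i.d., and their entries are conditionally independent of the pilots. Thm. 2 therefore applies. Since $d\ge2$, we have $(Np)^{-1/2}\le h^2$, and so

$$\mathrm E\operatorname{avg}_j\|\hat w_j-w_j^*\|_{\bar f_j}^2\lesssim\mathcal R.$$

By (3) and Lem. 2, the same bound holds with $\operatorname{avg}_if_{ij}$ in place of $\bar f_j$.

Normalizing a function at most doubles its Hellinger distance from a density. Thus

$$H^2(\hat f_{ij},f_{ij})\le C\Big(H^2(\hat q_{ij},q_{ij})+\|\hat w_j-w_j^*\|_{f_{ij}}^2+\int_{\Omega^c}f_{ij}\Big).$$

Averaging and using (2) proves the first claim.

**Wasserstein error.** Fix an entry with $|x_i|\le T$, drop the indices, and write $H=H(\hat f,f)$. If $H^2>1/8$, then $W_2^2\lesssim H^2$ by (2).

Otherwise put $g=\min(\hat f,4f)$. Then $\beta:=1-\int g\le4H^2\le1/2$. The density $g'=g/(1-\beta)$ is supported in $\Omega$, and

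$$W_2^2(\hat f,g')\le\operatorname{diam}(\Omega)^2\beta.$$

Also $g'\le8f$ and $H(g',f)\le2H$, so $\chi^2(g'\|f)\le CH^2$. Thm. B gives $W_2^2(\hat f,f)\lesssim H^2$.

By the exponential moment bounds, the event $|x_i|>T$ contributes $\tilde{\mathcal O}(e^{-T/2})$ to the risk. $\square$

### C.1. Proof of Lem. 6: A finite family

The main point is that condition (v) leaves only about $h^{D-d}$ distinct shapes in a column.

By (2), there is a fixed partition of $\{|x|\le T\}$ into $G\lesssim h^{-d}$ cells, on each of which $f_j(x,\cdot)$ has $H$-diameter at most $h$. Fix a column, and choose one representative density from each cell. Call a representative *heavy* if its cell has probability greater than $3Be^{-T}$. A row lies outside the heavy cells with probability $\tilde{\mathcal O}(h^{-d}e^{-T})=\tilde{\mathcal O}(h^2)$.

Let $g$ be heavy, let $E$ be its closed $h$-ball, and let $|a|\le T^{-B}$. Condition (v), applied to $\tau_aE$, gives

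$$\mathrm P\big(f_j(x_1,\cdot)\in\tau_aE\big)>Be^{-T}\ge\mathrm P(|x_1|>T).$$

So $\tau_ag$ is within $2h$ of one of the $G$ representatives.

Choose a maximal set $\mathcal G_j$ of heavy representatives such that $H(g,\tau_ag')>4h$ for all distinct $g,g'\in\mathcal G_j$ and all $a\in\mathbb R^D$. Comparing means and using (2) shows that $|a-a'|\lesssim H(\tau_ag,\tau_{a'}g)$ for $|a|,|a'|\le1$. Each $g\in\mathcal G_j$ therefore has at least $T^{-C}h^{-D}$ shifts of size at most $T^{-B}$ that are more than $4h$ apart.

All these shifted densities, over all $g\in\mathcal G_j$, are more than $4h$ apart. Each is within $2h$ of a representative. Hence $|\mathcal G_j|\lesssim h^{D-d}$.

By maximality, every heavy representative is within $4h$ of $\tau_ag$ for some $g\in\mathcal G_j$ and some $a$. Here $|a|\lesssim1$, because (2) forces $\Omega$ and $\Omega+a$ to intersect. Rounding $a$ to $h\mathbb Z^D$ adds an error $\tilde{\mathcal O}(h)$, again by (2).

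Each $g$ satisfies $\int|\nabla\sqrt g|^2\lesssim1$. Average $\sqrt g$ over cubes of side $h$ covering $\Omega$, round the values to multiples of $h$, and normalize. This approximates $g$ to Hellinger error $\tilde{\mathcal O}(h)$ by a member of a fixed list of logarithmic size $\tilde{\mathcal O}(h^{-D})$. The class $\mathcal W$ has a uniform $h$-net on $\Omega$ of the same logarithmic size.

Let $\mathcal S$ consist of the arrays specified by the following choices:

- for each row, a cell;
- for each column, a weight from the net and $\tilde{\mathcal O}(h^{D-d})$ shapes from the list;
- for each column and cell, one of those shapes and a rounded shift.

An entry is the shifted shape divided by the weight. Since $D\le d$, we have $\log|\mathcal S|\lesssim N+Mh^{-d}$. The approximations above give the error bound. $\square$

## Appendix D. Lower bounds

### D.1. Proof of Thm. 3(b)

Let $\pi_j\equiv p$, and let the coordinates of $x$ be independent with density $e^{-2|t|}$. Tile $[0,1]^d$ by cubes $I$ of side $h=1/\lceil(Np)^{1/(d+2)}\rceil$.

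Fix a smooth nonzero $\phi$ supported in the unit cube, with $|\phi|\le0.01$ and $|\nabla\phi|\le0.1$. Let $\phi_I$ be its copy rescaled to $I$ and multiplied by $h$. For bits $\omega_{jI}$, set

$$\mu_{ij}=N(\theta_j(x_i),I_D),\qquad\theta_j(x)=(x^{(1)},\dots,x^{(D)})+e_1\sum_I\omega_{jI}\phi_I(x).$$

Changing variables in $x^{(1)}$ shows that the density of $\theta_j(x)$ is within a factor $1.2$ of a product Laplace density. Small shifts therefore change it by a factor below $2$, which gives condition (v) for large $B$. The pooled density is within a constant factor of a Laplace–Gaussian convolution, which gives (iii). The other conditions are immediate. For these Gaussians, both losses are comparable to the squared distance between means whenever that distance is at most one.

Reveal the row factors, and put $V_I=\sum_i\phi_I(x_i)^2$. Flipping $\omega_{jI}$ changes the law of the data by a Kullback–Leibler divergence $pV_I/2$. It separates the affected entries by a total squared distance of at least $cV_I$. Assouad's argument [18] bounds the worst-case risk below by

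$$\frac cN\sum_I\mathrm E\big[V_Ie^{-pV_I/2}\big].$$

Since $Nh^d\ge c$, the Paley–Zygmund and Markov inequalities give $V_I\asymp Nh^{d+2}\asymp1/p$ with probability at least $c$. The bound is thus at least $c(Np)^{-2/(d+2)}$.

For the second term, set all bits to zero and hide only the first coordinate of each row factor. Changing that coordinate by $t$ gives divergence $Mpt^2/2$, and it moves every entry of the row by $t$. The coordinate has density bounded below on $[0,2]$. Take $t=(Mp)^{-1/2}$ and integrate the two-point bound over the pairs $(s,s+t)$, $s\in[0,1]$. This gives risk at least $c/(Mp)$. $\square$

### D.2. Proof of Prop. 1

Choose $t_0$ with $\cos t_0=0$, and let $f_0$ be the density of $\frac12N(-t_0,1)+\frac12N(t_0,1)$. Both $\cos y$ and $\sin y$ have mean zero under every shift of $f_0$.

**(a)** Let $x=\alpha\sim N(0,1)$ and $u(y)=1+\frac12\cos y$. The models

$$(f,\pi)=(\tau_\alpha f_0,\ u/2),\qquad(\tilde f,\tilde\pi)=(u\,\tau_\alpha f_0,\ 1/2)$$

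generate the same data. Both satisfy conditions (i)–(iv) with $p=1$. Moreover, $\int\cos y\,(\tilde f-f)=\frac12\int\cos^2y\,f\ge c$. This bounds both $H$ and $W_2$ from below.

**(b)** Let $x=(\alpha,s)\sim N(0,I_3)$ and $0<\delta\le1/4$. For $\omega\in\{0,1\}$, put $s'=s+\omega e_1$ and

$$f^{(\omega)}(x,y)=Z_\omega(x)^{-1}f_0(y-\alpha)\,e^{\delta(s_1'\cos y+s_2'\sin y)},\qquad w^{(\omega)}(y)=2e^{\omega\delta\cos y},$$

where $Z_\omega$ is the normalizing constant.

A shift by $a$ translates $\alpha$ and rotates $s'$. This preserves volume and, for $|a|\le1$, changes their joint log density by $\mathcal O(|a|(1+|x|))$. So condition (v) holds. The pooled densities are within a constant factor of $f_0*N(0,1)$, so (iii) holds. Conditions (i), (ii) and (iv) follow directly from the formulas.

By Jensen's inequality and Hoeffding's lemma, $0\le\log Z_\omega\le\delta^2|s'|^2/2$. The masked densities satisfy

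$$Z_0\,q^{(0)}=Z_1\,q^{(1)}. \tag{6}$$

Hence $\mathrm EH^2(q^{(0)},q^{(1)})\le C\delta^4$. The joint laws of the row factors and the column therefore have squared Hellinger distance at most $CNp\delta^4$.

Take $\delta=c(Np)^{-1/4}$, and supply the pilots $q^{(0)}(x_i,\cdot)$ in both models. Their error is $\mathcal O(1/(Np))$. The two weights have squared distance at least $c\delta^2$ under either pooled density, and these densities are comparable. The two-point bound proves the claim.

**(c)** Both models in (b) satisfy Assum. 2. Indeed, the shape is a function of $s'$ rotated by the angle $-\alpha$, and this vector has a joint density with $\alpha$. Multiply the mask of model $\omega$ by $Z_\omega/(Z_0+Z_1)$. By (6), the two models now generate identically distributed data, although their entries differ. $\square$
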